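# The Price of Reusing Reverse Influence Sketches in Greedy Minimum Cost Seed Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Greedy seed selection based on reverse influence sampling draws one collection of sketches and reuses it in every iteration. The analysis of the competitive algorithm CRIEG requires every marginal gain evaluated during the run to have relative error at most $\eta$, although the same sketches decide which gains are evaluated. This paper asks how many sketches this requires. Suppose that each of the $n$ nodes has no live incoming edge with at least constant probability. For a binary version of the competitive estimator, which is the standard estimator when there are no competitors, $O(\eta^{-2}n\log^3(n/\eta))$ sketches suffice for all iterations, with arbitrary costs and competitors. For $n^{-1/50}\le\eta\le1/2$, a network with two cost values gives a matching lower bound. Reuse therefore costs a worst-case factor of $\Theta(\log^2 n)$ in this regime. In contrast, the original weighted estimator can need $\Omega(n^2)$ sketches when a competitor holds half of the nodes. On arbitrary networks, one random perturbation per node gives a corresponding upper bound with an additional additive error.**

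***Index Terms*—Competitive influence maximization, minimum cost seed selection, reverse influence sampling, adaptive data analysis.**

## I. Introduction

Minimum cost seed selection asks for a cheapest set of users whose influence reaches a given threshold in the presence of competitors [2]. Hong, Qian and Tang [1] proposed the CRIEG algorithm for this problem. It samples $R$ Competitive Reverse Reachable (CRR) sets once and runs the greedy algorithm on the resulting estimate. Its guarantee rests on one condition: the estimated marginal gains have relative error at most $\eta$.

However, reuse makes this condition hard to establish. In [1], it is derived for $R=O(\eta^{-2}n\log n)$ by a union bound over the seed sets evaluated during the run. Those sets depend on the sample, so that union bound does not apply. The greedy algorithm prefers nodes that happen to lie in the sampled sketches. It may thus cover the sketches of another node while leaving that node's true audience almost untouched. A valid union bound, over all seed sets, needs order $n^2$ sketches.

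This paper asks how much the greedy algorithm actually overfits its own sketches. Let $\pi$ be the smallest probability that a node has no live incoming edge. The contributions are as follows.

1) For a binary estimator and $\pi>0$, the condition holds throughout the run with $O(\pi^{-1}\eta^{-2}n\log^3(n/(\pi\eta)))$ sketches. The selection rule is unchanged, and without competitors so is the estimator. Consequently, the sampling error affects the cost ratio of the greedy order but causes no loss in the threshold. A perturbed version gives a relative-plus-additive error bound on every network.
2) The third power of the logarithm is necessary. For $n^{-1/50}\le\eta\le1/2$, a network with $\pi=1/32$, two cost values and no competitors requires $\Omega(\eta^{-2}n\log^3n)$ sketches.
3) On a network with $\pi\ge1/4$, two cost values and one competitor holding half of the nodes, the weighted estimator of [1] requires $\Omega(n^2)$ sketches for $\eta=1/10$. Accuracy on all seed sets requires that many for either estimator, so the first result cannot follow from uniform accuracy of the marginal gains.

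The lower bounds concern the accuracy condition. They do not refute the final cost bound stated in [1].

Section II discusses earlier work and Section III states the question. Section IV gives the estimator. Sections V and VI present the upper and lower bounds, and Section VII concludes.

## II. Related Work

Reverse Influence Sampling (RIS) is due to Borgs et al. [3]. Its usual analysis [4] estimates the influence of every feasible set within an additive $\eta$ fraction of the optimum, which gives no relative guarantee for smaller marginal gains. The recent budget-independent algorithm of Zhang [5] retains this uniform argument, while that of Seddighin [6] resamples the residual problem in phases. Sadeh et al. [7] bound the number of simulations needed for maximization. SKIM [8] reuses sketches and, like [1], argues accuracy by counting its estimates. Its sample grows during the run, and it is not analyzed here.

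Adaptive data analysis [9], [10] prevents overfitting by perturbing the answers, with a general overhead of about the square root of the number of rounds. The closest work to ours is that of Gupta et al. [11]. They randomize every greedy step by the exponential mechanism and obtain a privacy loss independent of the number of steps, because an uncovered element is unlikely to have accumulated a large probability of being covered. Ghazi et al. [12] sharpen this through one-sided privacy. Lemma 2 below adapts the idea of [11]. Those works use fresh noise in each round, whereas here the exact maximizer is selected and no new randomness enters after sampling.

Our concentration argument uses the Poisson identity underlying the Chen–Stein method [13], and a tail recursion of the kind used for size-biased couplings [14]. We know of no earlier proof of a near-linear bound for all marginal gains along the exact greedy run, and of no matching lower bound.

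## III. Problem Definition and Notations

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes, edge probabilities $w(e)$ and costs $c(v)>0$. There are $k\ge0$ competitors $I_1,\dots,I_k\subseteq V$, with union $H$. The indicator of an event $\Omega$ is written $[\Omega]$.

**Definition 1** ([1]) *Choose a root $u\in V$ uniformly, and make each edge $e$ live independently with probability $w(e)$. Measure distances to $u$ along live paths. The CRR set consists of*

$$D=\{v:\operatorname{dist}(v)<\operatorname{dist}(H)\},\qquad B=\{v:\operatorname{dist}(v)=\operatorname{dist}(H)<\infty\}.$$

*Its tie weight is $\beta=1/(1+|\{i:I_i\cap B\ne\emptyset\}|)$.*

Let $\chi(I)$ be $1$ if $I$ meets $D$, $\beta$ if $I$ meets $B$ but not $D$, and $0$ otherwise. By [1, Theorem 1], the competitive influence is $\sigma(I)=|I\cap H|+n\,\mathbb E([u\notin H]\chi(I))$. Averaging over $R$ independent CRR sets gives the *weighted estimator*

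$$\hat\sigma_{\mathrm w}(I)=|I\cap H|+\frac nR\sum_{i=1}^R[u_i\notin H]\,\chi_i(I).\tag{1}$$

Throughout, one sample means one CRR set with one root, as in Definition 1 and Algorithm 1 of [1].

Let $p(I,s)=\sigma(I\cup\{s\})-\sigma(I)$, and let $\hat p(I,s)$ be its estimate. Starting from $Q^0=\emptyset$, the greedy algorithm obtains $Q^j$ by adding a node $v^j\notin Q^{j-1}$ that maximizes $\hat p(Q^{j-1},v)/c(v)$. Ties are broken by a fixed order. We run it until $Q^n=V$, so that the output for any threshold is a prefix.

**Definition 2** *A run is $\eta$-accurate if*

$$|\hat p(Q^j,s)-p(Q^j,s)|\le\eta\,p(Q^j,s)\quad\text{for all }0\le j<n\text{ and }s\notin Q^j.\tag{2}$$

The problem is to determine how large $R$ must be for Eq. (2) to hold with high probability.

A lower bound on the gains is needed even for one fixed query. The proof of [1, Theorem 3] uses $p(I,s)\ge1$, which fails in general: for a single edge $(v,s)$ of probability $w$, we have $p(\{v\},s)=1-w$. We use the *isolation probability*

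$$\pi=\min_{v\in V}\ \prod_{e\text{ entering }v}(1-w(e)).$$

For example, $\pi\ge1/4$ in the weighted cascade model [15] if no node has in-degree exactly one.

We use the Chernoff bound in the following form. Let $S$ be Poisson, or a sum of independent variables in $[0,1]$. If $\bar m\ge\mathbb ES$ and $0<\gamma\le1$, then each of the events $S\ge\mathbb ES+\gamma\bar m$ and $S\le\mathbb ES-\gamma\bar m$ has probability at most $e^{-\gamma^2\bar m/3}$.

## IV. The Proposed Approach

### A. Binary Competitive Estimation

Eq. (1) computes the tie weights and the term $|I\cap H|$ exactly. The binary estimator samples both.

Each CRR set is converted into one set $A$, called a *sketch*. If $u\in H$, let $A=\{u\}$. Otherwise, let $A=D\cup B$ with probability $\beta$ and $A=D$ with probability $1-\beta$. Then

$$\sigma(I)=n\Pr\{A\cap I\ne\emptyset\},\qquad p(I,s)=n\Pr\{s\in A,\ A\cap I=\emptyset\}.$$

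The *binary estimator* replaces these probabilities by their frequencies among $R$ independent sketches. When $k=0$, both estimators equal the standard RIS estimator.

A root with no live incoming edge gives a singleton sketch. Hence

$$\Pr\{A=\{v\}\}\ge\pi/n,\qquad p(I,s)\ge\pi\quad(s\notin I).\tag{3}$$

The Chernoff bound now gives two reference points for either estimator. For $n^2$ queries fixed in advance, $O(\pi^{-1}\eta^{-2}n\log n)$ samples suffice. For all pairs $(I,s)$ together, $O(\pi^{-1}\eta^{-2}n^2)$ samples suffice.

### B. The Algorithm

Algorithm 1 has an optional parameter $a\ge0$ for networks with small or zero $\pi$. For $a=0$, it is the plain greedy algorithm on the binary estimator.

**Algorithm 1**

1. Generate independent sketches $A_1,\dots,A_R$.
2. For each node $v$, draw once an independent Poisson variable $Z'_v$ of mean $aR/n$.
3. Return the greedy order for

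$$\hat p(I,v)=\frac nR\Big(|\{i:v\in A_i,\ A_i\cap I=\emptyset\}|+Z'_v\Big)-a.$$

## V. Theoretical Studies

We first record what accuracy implies for the cost, and then bound the number of sketches that ensures it.

### A. Approximation Guarantee

Let $\mathrm{OPT}(\mu)=\min\{c(I):\sigma(I)\ge\mu\}$ and $\alpha=(1+\eta)/(1-\eta)$. The following is the standard greedy argument [1], [16], included in the Appendix for completeness.

**Theorem 1** *Suppose that $\pi>0$, $0\le\eta<1$ and the run is $\eta$-accurate. For every $\mu\in[1,n]$ and every $j$,*

$$\sigma(Q^j)\ge\mu\Big(1-e^{-c(Q^j)/(\alpha\,\mathrm{OPT}(\mu))}\Big).\tag{4}$$

*The shortest prefix $Q^h$ with $\sigma(Q^h)\ge\mu$ satisfies*

$$c(Q^h)\le\alpha\big(1+\ln(\mu/\pi)\big)\mathrm{OPT}(\mu)+c(v^h).$$

A uniform bound on set values would subtract a term of order $\eta\mu$ in Eq. (4). Here a prefix of cost at least $\alpha\ln(1/\epsilon)\mathrm{OPT}(\mu)$ reaches $(1-\epsilon)\mu$ for every $\epsilon>0$, even with constant $\eta$. This is a property of the order. Locating $h$ exactly still requires evaluating $\sigma$.

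### B. Estimation Error Along the Greedy Run

The idea is that the singleton sketches give each node independent noise. This noise limits the effect of any other sketch on the run, for as long as that sketch remains uncovered.

We first work in a Poisson model. Each nonempty $A\subseteq V$ occurs $X_A$ times, where the $X_A$ are independent Poisson variables with means $\nu_A$. Write $Z_v=X_{\{v\}}$, and let $F_v$ be its distribution function. Assume that $\nu_{\{v\}}\ge\Lambda>0$ for all $v$. Define

$$W=(X_A)_{|A|\ge2},\qquad \nu=\sum_{|A|\ge2}\nu_A,\qquad Y(I,v)=\sum_{|A|\ge2,\ v\in A,\ A\cap I=\emptyset}X_A.$$

The *count* of $v$ at $I$ is $Z_v+Y(I,v)$. The greedy algorithm maximizes $(\text{count}-\kappa)/c(v)$ for a fixed real $\kappa$.

Fix $j$. The *transcript* $\tau=((v^1,x^1),\dots,(v^j,x^j))$ lists the first $j$ selected nodes and their counts at selection. Let $P_W(\tau)$ be its probability given $W$.

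For $v\notin Q^j$, let $\theta_v=\theta_v(\tau,W)$ be the largest integer $z$ such that, at every step $i\le j$, node $v$ with count $z+Y(Q^{i-1},v)$ loses to $v^i$ with count $x^i$. For $j=0$, set $\theta_v=\infty$. For a set $A$ disjoint from $Q^j$, define

$$r_A=\prod_{v\in A}\frac{F_v(\theta_v-1)}{F_v(\theta_v)},\qquad \Gamma_A=-\sum_{v\in A}\ln F_v(\theta_v),$$

where $r_A=0$ if a denominator vanishes. Write $W+A$ for $W$ with one more copy of $A$.

**Lemma 1** *If $|A|\ge2$ and $\tau$ selects no node of $A$, then $P_{W+A}(\tau)=r_AP_W(\tau)$.*

**Proof** Fix $W$ and $\tau$, and hence all the numbers $Y(Q^{i-1},v)$. The run produces $\tau$ exactly when, for each $i\le j$, node $v^i$ has count $x^i$ and every other available node loses to $(v^i,x^i)$. Each of these conditions involves a single $Z_v$. For $v\notin Q^j$, they amount to $Z_v\le\theta_v$. By independence,

$$P_W(\tau)=\Phi(\tau,W)\prod_{v\notin Q^j}F_v(\theta_v),\tag{5}$$

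where $\Phi$ is the probability of the conditions on the selected nodes. Adding $A$ changes no count of a selected node, so $\Phi$ is unchanged. It raises the count of each $v\in A$ by one at all $j$ steps, which lowers $\theta_v$ by one. □

**Lemma 2** *For every fixed $A$ and $L>0$,*

$$\Pr\{A\cap Q^j=\emptyset,\ \Gamma_A>L\}\le e^{-L}.$$

**Proof** The event is empty if $j>n-|A|$. Otherwise, fix $W$, and let $P'_W$ be the law of the transcript when the nodes of $A$ may not be selected. It is given by Eq. (5) with the factors for $v\in A$ omitted. Thus $P_W(\tau)=e^{-\Gamma_A}P'_W(\tau)$ for every $\tau$ avoiding $A$. Sum over the transcripts with $\Gamma_A>L$. □

The next lemma, proved in the Appendix, relates $r_A$ to $\Gamma_A$.

**Lemma 3** *Let $L\ge1$ and $\Lambda\ge400L$. Let $f$ and $F$ be the mass and distribution functions of a Poisson variable with mean at least $\Lambda$. Every integer $\theta$ with $F(\theta)\ge e^{-L}$ satisfies*

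$$\frac{f(\theta)}{F(\theta)}\le40\sqrt{L/\Lambda}\,\ln\frac1{F(\theta)}+2e^{-L}.$$

Now fix a node $s$. Let $\mathcal A(\tau)$ be the family of sets $A$ with $|A|\ge2$, $s\in A$ and $A\cap Q^j=\emptyset$. Put

$$Y=Y(Q^j,s),\qquad m=\sum_{A\in\mathcal A(\tau)}\nu_A,\qquad M=m+\nu_{\{s\}}\ge\Lambda.$$

Both $m$ and $M$ are functions of $\tau$. For $s\notin Q^j$, the value $M$ is the mean count that $s$ would have on a fresh sample.

**Lemma 4** *Let $0<\gamma\le1/8$ and $L\ge1$. If $\Lambda\ge6400L^3/\gamma^2$ and $4ne^{-L}\le\gamma$, then*

$$\Pr\{|Z_s+Y-M|>4\gamma M\}\le\Big(4+\frac{\nu}{\gamma^2\Lambda}\Big)e^{-L}.$$

**Proof** The Poisson distribution satisfies $\mathbb E(X_Ag(W))=\nu_A\mathbb E\,g(W+A)$ for every $g\ge0$. Let $\psi(\tau,y)$ be a nonnegative function. For each fixed $\tau$ and $A\in\mathcal A(\tau)$, apply this identity to $g(W)=P_W(\tau)\psi(\tau,Y)$. Summing over $A$ and $\tau$ and using Lemma 1 gives

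$$\mathbb E\big(Y\psi(\tau,Y)\big)=\mathbb E\big(\tilde m\,\psi(\tau,Y+1)\big),\qquad\tilde m=\sum_{A\in\mathcal A(\tau)}\nu_Ar_A.\tag{6}$$

If $\Gamma_A\le L$, then $F_v(\theta_v)\ge e^{-L}$ for every $v\in A$. Lemma 3 then gives

$$1-r_A\le\sum_{v\in A}\Big(1-\frac{F_v(\theta_v-1)}{F_v(\theta_v)}\Big)\le\frac{40L^{3/2}}{\sqrt\Lambda}+2ne^{-L}\le\gamma.\tag{7}$$

Let $\xi=\sum_{A\in\mathcal A(\tau)}\nu_A[\Gamma_A>L]$. By Eq. (7) and Lemma 2,

$$m-\gamma M-\xi\le\tilde m\le m,\qquad\mathbb E\xi\le\nu e^{-L}.\tag{8}$$

*Upper tail.* For integers $t\ge0$, let $u_t=\Pr\{Y\ge m+\gamma M+t\}$. Take

$$\psi(\tau,y)=\frac{[y\ge m+\gamma M+t+1]}{m+\gamma M}.$$

The left side of Eq. (6) is at least $u_{t+1}$. Since $\tilde m\le m\le M$, the right side is at most $u_t/(1+\gamma)$. Hence $u_t\le(1+\gamma)^{-t}$.

*Lower tail.* Let $b=m-\gamma M$ and $l_t=\Pr\{Y\le b-\gamma M-t\}$. Take $\psi(\tau,y)=1/b$ if $0\le y\le b-\gamma M-t$, and zero otherwise. Whenever $\psi\ne0$, we have $\gamma\Lambda\le b\le M$. The left side of Eq. (6) is therefore at most $(1-\gamma)l_t$. By Eq. (8), the right side is at least $l_{t+1}-\mathbb E\xi/(\gamma\Lambda)$. Iterating gives

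$$l_t\le(1-\gamma)^t+\frac{\nu e^{-L}}{\gamma^2\Lambda}.$$

Choose $t=\lfloor\gamma\Lambda\rfloor$, so that $\gamma\Lambda/2\le t\le\gamma M$. Both $(1+\gamma)^{-t}$ and $(1-\gamma)^t$ are at most $e^{-\gamma^2\Lambda/4}\le e^{-L}$. Thus

$$\Pr\{|Y-m|>3\gamma M\}\le\Big(2+\frac\nu{\gamma^2\Lambda}\Big)e^{-L}.$$

Finally, the Chernoff bound gives $|Z_s-\nu_{\{s\}}|\le\gamma\nu_{\{s\}}\le\gamma M$, except with probability $2e^{-L}$. □

We can now state the main result.

**Theorem 2** *There is an absolute constant $C$ with the following property. Consider any network, costs and competitors. Let $\eta,\delta\in(0,1/2]$, $a\ge0$ and $\rho=\pi+a>0$. If*

$$R\ge\frac{Cn}{\rho\eta^2}\ln^3\frac{n}{\eta\delta\min\{\rho,1\}},$$

*then, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$|\hat p(Q^j,s)-p(Q^j,s)|\le\eta\big(p(Q^j,s)+a\big)\quad\text{for all }j\text{ and }s\notin Q^j.$$

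*In particular, for $\pi>0$ and $a=0$, the run is $\eta$-accurate, and Theorem 1 holds for all thresholds simultaneously.*

**Proof** First draw a Poisson number of sketches with mean $R$, and count $Z'_v$ as additional copies of $\{v\}$. By Eq. (3), this is the Poisson model with $\Lambda=\rho R/n$, $\kappa=aR/n$ and $\nu\le R$. For $s\notin Q^j$,

$$M=\frac Rn\big(p(Q^j,s)+a\big),\qquad Z_s+Y=\frac Rn\big(\hat p(Q^j,s)+a\big).$$

Set $\gamma=\eta/4$, $L=(\gamma^2\Lambda/6400)^{1/3}$ and $\zeta=n/(\eta\min\{\rho,1\})$. Then $L\ge(C/102400)^{1/3}\ln(\zeta/\delta)$, so Lemma 4 applies when $C$ is large. Take a union bound over the at most $n^2$ fixed pairs $(j,s)$.

The number of sketches equals $R$ with probability at least $1/(e\sqrt R)$, and conditioning on this event gives Algorithm 1. Since $R=102400\,nL^3/(\rho\eta^2)$, the failure probability is at most

$$e\sqrt R\,n^2\Big(4+\frac{16n}{\rho\eta^2}\Big)e^{-L}=O\big(\zeta^4L^{3/2}e^{-L}\big).$$

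This is at most $\delta$ for a sufficiently large absolute $C$. □

## VI. Worst-Case Studies

### A. The Logarithmic Factors Are Necessary

Eq. (7) multiplies two effects. One sketch raises the selection rate of its nodes by a fraction of order $\sqrt{L/\Lambda}$, and it may survive a cumulative selection rate of order $L$. The next theorem shows that both effects can occur together. Its proof is in the Appendix.

**Theorem 3** *There is an absolute constant $c_0>0$ such that, for every sufficiently large $n$, some network with $n$ nodes, no competitors, $\pi=1/32$ and costs in $\{1,n^2\}$ has the following property. If $n^{-1/50}\le\eta\le1/2$ and $1\le R\le c_0\eta^{-2}n\ln^3n$, then the greedy run on the standard RIS estimator is $\eta$-accurate with probability $o(1)$.*

The inaccurate query in the proof has true gain at least one, so small gains are not the cause of the failure. Theorems 2 and 3 determine the worst-case sample size as $\Theta(\eta^{-2}n\log^3n)$ for the binary estimator, networks with $\pi\ge1/32$, and this range of $\eta$.

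### B. The Sampling Noise Is Necessary

In Eq. (1), the competitors' seeds receive no singleton noise, because $|I\cap H|$ is exact. This can make the sample size quadratic.

**Theorem 4** *For every even $n\ge4$, there is a weighted cascade network with $\pi\ge1/4$, costs in $\{1,2\}$ and one competitor with $n/2$ seeds, such that the following hold for every sample of size $1\le R<n^2/8$.*

1) *The greedy run on the weighted estimator is not $1/10$-accurate.*
2) *For either estimator, some pair $(I,s)$ has relative error greater than $1/10$.*

**Proof** Let $N=n/2$. The competitor holds a set $H$ of $N$ nodes of cost $1$, each with an edge of probability $1/N$ to a node $s$. The remaining nodes are isolated, and all nodes outside $H$ cost $2$. For $I\subseteq H$,

$$p(I,s)=\tfrac12+\tfrac12(1-1/N)^{|I|}.$$

Let $J$ be the number of CRR sets rooted at $s$. Call $I\subseteq H$ *saturating* if it meets every nonempty subset $B$ among them. For either estimator, a saturating $I$ satisfies $\hat p(I,s)=\hat p(H,s)$.

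Suppose that $I$ is saturating, $|I|\le J$, and the pairs $(\emptyset,s)$, $(I,s)$ and $(H,s)$ all have relative error at most $1/10$. The first pair gives $J\le1.1R/n<0.275N$. Hence

$$\hat p(I,s)\ge0.9\Big(1-\frac{|I|}{2N}\Big)>0.77,\qquad\hat p(H,s)\le1.1\Big(\frac12+\frac1{2e}\Big)<0.76,$$

which is a contradiction. A saturating set of size at most $J$ always exists, so the second claim holds.

For the first claim, suppose that the weighted run is $1/10$-accurate. Every node outside $H$ has true gain at most one, and hence estimated gain per cost at most $0.55$. Every available node of $H$ has estimated gain at least one. Thus $Q^N=H$. A node of $H$ has estimated gain greater than one exactly when it lies in an unmet subset $B$ of a CRR set rooted at $s$. Therefore some prefix of size at most $J$ is saturating. All three pairs above then occur in Eq. (2), which gives the same contradiction. □

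## VII. Conclusion

The greedy algorithm does overfit reused sketches. With the binary estimator and constant isolation probability, the worst-case price is a factor of $\Theta(\log^2n)$ in the sample size, for $n^{-1/50}\le\eta\le1/2$. The protection comes from the sampling noise itself, and replacing that noise by exact values can make the sample size quadratic.

Two questions remain open. First, Theorem 3 uses nonuniform costs, and unit costs may need fewer logarithmic factors. Second, Theorem 4 uses many competitor seeds and the exact term $|I\cap H|$. It does not decide whether fractional tie weights alone are harmful.

## Appendix

**Proof of Theorem 1** Write $\mathrm{OPT}=\mathrm{OPT}(\mu)$ and $\Delta_j=\mu-\sigma(Q^j)$. Accuracy, the greedy choice, monotonicity and submodularity give

$$\frac{p(Q^{j-1},v^j)}{c(v^j)}\ge\frac1\alpha\max_s\frac{p(Q^{j-1},s)}{c(s)}\ge\frac{\Delta_{j-1}}{\alpha\,\mathrm{OPT}}.$$

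Thus $\Delta_j\le(1-c(v^j)/(\alpha\,\mathrm{OPT}))\Delta_{j-1}$ while $\Delta_{j-1}>0$, which proves Eq. (4).

The second claim is trivial for $h=1$. For $h\ge2$, the inequality $\Delta_{h-1}>0$ forces $c(v^{h-1})<\alpha\,\mathrm{OPT}$. By Eq. (3), it also gives $\Delta_{h-2}>\pi$. Eq. (4) then yields $c(Q^{h-2})\le\alpha\,\mathrm{OPT}\ln(\mu/\pi)$. □

**Proof of Lemma 3** It suffices to treat mean exactly $\Lambda$. By the Chernoff bound, each tail at distance $2\sqrt{\Lambda L}$ from the mean has probability at most $e^{-4L/3}$. Hence $\theta>\Lambda-2\sqrt{\Lambda L}$. If $\theta\ge\Lambda+2\sqrt{\Lambda L}$, then $f(\theta)\le e^{-L}$ and $F(\theta)\ge1/2$, and the claim follows.

Otherwise, let $t=\lceil\frac1{10}\sqrt{\Lambda/L}\rceil\le\frac15\sqrt{\Lambda/L}$. For $|i-\theta|\le t$, we have $|i/\Lambda-1|\le2.2\sqrt{L/\Lambda}\le0.11$, and so

$$\Big|\ln\frac{f(i)}{f(i-1)}\Big|=\Big|\ln\frac i\Lambda\Big|\le3\sqrt{L/\Lambda}.$$

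Thus $f(i)\ge e^{-0.6}f(\theta)\ge f(\theta)/2$ throughout this window.

Put $x=tf(\theta)/(2F(\theta))$. The lower half of the window gives $x\le1$, and the upper half gives $(1+x)F(\theta)\le1$. Hence $-\ln F(\theta)\ge\ln(1+x)\ge x/2$, and

$$\frac{f(\theta)}{F(\theta)}=\frac{2x}t\le40\sqrt{L/\Lambda}\,\ln\frac1{F(\theta)}.\qquad\square$$

**Proof of Theorem 3**

*The network.* Let $d=\lfloor\frac1{20}\log_2n\rfloor$ and $t=2^d$. The *core* consists of:

- a path $s=u_0\to u_1\to\dots\to u_d$;
- $t^5$ further nodes, each with one incoming edge from $u_d$;
- for each $i\ge1$, a separate complete 4-ary tree of depth $d$, directed towards its root $u_i$.

All these edges have probability $1/2$. The core has at most $2t^5$ nodes, each of cost $n^2$. The other $N\ge n/2$ nodes are called *tags* and cost $1$. Every tag has an edge of probability $1/N$ to every tree leaf. The isolation probability is $1/32$, attained at $u_1,\dots,u_d$.

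Let $K$ be the number of leaves of one tree that have a live path to its root. This is generation $d$ of a branching process with offspring mean $2$ and variance $1$. Hence $\mathbb E(K/t)=1$ and $\operatorname{Var}(K/t)\le1/2$. Chebyshev's inequality gives

$$\Pr\{1/4<K/t<7/4\}\ge1/9.\tag{9}$$

For real $x\ge0$, define the decreasing functions

$$\phi(x)=\mathbb E(1-1/N)^{Kx},\qquad P(x)=\sum_{i=0}^d\Big(\frac{\phi(x)}2\Big)^i+\frac{t^5}2\Big(\frac{\phi(x)}2\Big)^d.$$

For a set $I$ of tags, the node $u_i$ is reached by $s$ but not by $I$ with probability $(\phi(|I|)/2)^i$. Therefore $p(I,s)=P(|I|)$.

*Poisson sampling.* Put $\lambda=R/n$. For $c_0\le1$ and large $n$, the assumptions give $\lambda\le t$ and $\eta\ge1/t$. Draw a Poisson number of sketches with mean $R$. We show that the run is inaccurate except with probability $e^{-\Omega(t)}$. Conditioning on exactly $R$ sketches multiplies this by at most $e\sqrt R\le en$, which proves the theorem. Each Chernoff bound below fails with probability $e^{-\Omega(t)}$.

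The sketches rooted at a tag $v$ all equal $\{v\}$. Their numbers $Z_v$ are independent Poisson variables of mean $\lambda$, independent of the sketches rooted in the core. By the Chernoff bound, there are at most $4t^6<n^2$ of the latter. So no core node is selected while an available tag has positive count.

*Case 1: $\lambda\le\frac12\ln n$.* The number of tags with $Z_v=0$ is binomial with mean at least $t^{10}/2$, so it exceeds $4t^6$. Each sketch is newly covered only once. Hence some tag is selected with estimated gain zero, although its true gain is at least one.

*Case 2: $\lambda>\frac12\ln n$.* Let $f$ be the mass function of $Z_v$, and let $\bar F(z)=\Pr\{Z_v>z\}$. Set

$$q=\frac1{4t},\qquad\epsilon=\frac1{10}\sqrt{\frac{\ln t}\lambda}\in\Big[\frac1{10\sqrt t},\frac1{30}\Big].$$

Let $z$ be the least integer with $\bar F(z)\le q$. For $i=\lceil(1+5\epsilon)\lambda\rceil\le2t$, the inequality $i!\le e\sqrt i\,(i/e)^i$ gives, for large $n$,

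$$f(i)\ge\frac{e^{-(i-\lambda)^2/\lambda}}{e\sqrt i}\ge\frac{t^{-1/3}}{e\sqrt{2t}}>q.$$

Thus $z\ge i$. Summing $f(l)=\frac{l+1}\lambda f(l+1)$ over $l\ge z$ gives $\bar F(z-1)\ge(1+5\epsilon)\bar F(z)$. Also $\bar F(z-1)>q$. So $y=\max\{\bar F(z),q/(1+5\epsilon)\}$ satisfies

$$q/2\le y\le q,\qquad\bar F(z)\le y,\qquad\bar F(z-1)\ge(1+5\epsilon)y.$$

Put $x=(1+\epsilon)yN$. Let $U$ and $U^+$ be the sets of tags with $Z_v\ge z$ and $Z_v>z$, respectively. Since $\epsilon^2yN=\Omega(t^{18})$, the Chernoff bound gives

$$|U^+|+4t^6\le x,\qquad|U|\ge(1+3\epsilon)yN\ge(1+\epsilon)x.\tag{10}$$

*The inaccurate query.* Let $Q$ be the first prefix at which every available tag has count at most $z$. Each node of $Q$ is a tag that was selected with count greater than $z$. It therefore lies in $U^+$ or newly covered a sketch rooted in the core. By Eq. (10), $|Q|\le x$, and so

$$p(Q,s)\ge P(x).\tag{11}$$

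A sampled sketch that contains $s$ and misses $Q$ also misses $U$. Otherwise some available tag would have count at least $z+1$. Hence $\lambda\hat p(Q,s)$ is at most the number $S$ of sketches that contain $s$ and miss $U$. Given the values $Z_v$ of the tags, $S$ is Poisson with mean $\lambda P(|U|)\le\lambda P((1+\epsilon)x)$.

It remains to compare the two values of $P$. We have $\phi(x)=\mathbb Ee^{-bK/t}$, where $b=-tx\ln(1-1/N)\in[1/8,1/2]$. Jensen's inequality gives $\phi(x)\ge1/2$, and hence $P(x)\ge t^3/2$. By Eq. (9),

$$\phi(x)-\phi((1+\epsilon)x)\ge\tfrac19e^{-7/8}\big(1-e^{-\epsilon/32}\big)\ge\epsilon/1000.$$

Since $\epsilon d=\Theta(\ln^{3/2}n/\sqrt\lambda)$, a sufficiently small $c_0$ ensures $\epsilon d\ge4000\eta$. Using $\phi\le1$, we obtain

$$P((1+\epsilon)x)\le2+e^{-\epsilon d/1000}P(x)\le2+e^{-4\eta}P(x).$$

Apply the Chernoff bound to $S$, noting that $\eta^2\lambda P(x)=\Omega(t)$. It gives

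$$\hat p(Q,s)\le(1+\eta)\big(2+e^{-4\eta}P(x)\big)\le3+e^{-3\eta}P(x)<(1-\eta)P(x).$$

The last step uses $1-\eta-e^{-3\eta}\ge\eta/2$ on $[0,1/2]$ and $\eta P(x)\ge t^2/2$. Together with Eq. (11), this violates Eq. (2). □
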